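# Selecting the Number of Quantizers through Bootstrap Disagreement in Multiple-Output Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charlier et al. (2015b, 2016) choose the grid size $N$ of their quantization-based regression quantiles by minimizing the disagreement between estimators built on different bootstrap grids. This criterion has no bias term and vanishes at $N=1$. We determine what it estimates. Uniformly over a polynomial range of $N$, the criterion and the true integrated square error are asymptotically two combinations of the same two terms, with universal coefficients. Hence the rule adapts to the unknown roughness $s\in(0,1]$ of the quantile function, and we obtain its exact efficiency relative to the oracle. With one covariate, it is fully efficient if and only if $s=1/2$. For smooth curves and $B$ grids, it selects $(B+1)^{1/3}$ times too many quantizers. A data-driven correction restores full efficiency in every dimension. For a Brownian median curve with Laplace errors and $B\to\infty$, the uncorrected procedure attains the best constant available to any estimator. Finally, if the covariate dimension exceeds $2s$, admitting the single candidate $N=2$ can destroy consistency.

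## 1 Introduction

Regression quantiles (Koenker and Bassett, 1978) describe the whole conditional distribution of a scalar response. Hallin et al. (2010, 2015) carried them over to an $m$-variate response $Y$ by attaching a hyperplane to each order and direction. Building on Charlier et al. (2015a,b), Charlier et al. (2016), hereafter CPS16, estimate these hyperplanes within the Voronoi cells of an $N$-point grid that quantizes the $d$-dimensional covariate $X$. They compute $B$ grids from bootstrap samples and average the resulting estimators.

The smoothing parameter $N$ is chosen in an unusual way. Further grids are generated, and one retains the $N$ for which the new estimators are closest to the average of the old ones. Nothing is held out, no residual is computed, and the responses are not resampled. The rule does well in simulations, but we know of no theory for it. What does its criterion estimate, and how good is the selected $N$?

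The closest theoretical work concerns the quasi-optimality rule for inverse problems, which minimizes the distance between estimators at *consecutive* smoothing levels. Bauer and Reiß (2008) proved that it matches the oracle up to a constant factor, on average over a Gaussian prior in a Gaussian sequence model. Disagreement at a *common* smoothing level is the ensemble ambiguity of Krogh and Vedelsby (1995), and Lim and Yu (2016) combine a related quantity with cross-validation. Averaging over random partitions is known to reduce variance (Genuer, 2012) and to cancel first-order bias (Arlot and Genuer, 2014; Mourtada et al., 2020). For a single Voronoi partition with independent nuclei, Györfi and Weiss (2021) proved consistency, and Bettinger et al. (2026) obtained the minimax pointwise rate for Lipschitz mean regression with a deterministic $N$. Here we obtain exact constants for the integrated error, with a data-driven $N$ and unknown roughness.

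Section 2 recalls the procedure and introduces two constants of the Poisson–Voronoi tessellation. Section 3 expands the criterion (Section 3.1), derives the efficiency of the rule and corrects it (Section 3.2), and gives a model in which no estimator improves on it (Section 3.3). Section 4 shows that small candidate values of $N$ can make it inconsistent. Section 5 summarizes, and the proofs are in the appendices.

## 2 Bootstrap quantization-based quantiles and the choice of $N$

### 2.1 The procedure considered

Fix $\alpha\in(0,1)$. For a unit vector $u\in\mathbb R^m$, let the columns of $\Gamma_u$ complete $u$ into an orthonormal basis, and put $Z=(1,Y'\Gamma_u)'$. The quantile coefficient $q_{\alpha u,x}$ minimizes
$$G_x(\theta)=\mathrm E[\rho_\alpha(u'Y-\theta'Z)\mid X=x],\qquad \rho_\alpha(z)=z(\alpha-\mathbb I_{[z<0]}),$$
over $\theta\in\mathbb R^m$. Given directions $u_1,\dots,u_K$, we stack the vectors $K^{-1/2}q_{\alpha u_j,x}$ into a vector $q(x)$. Estimators are stacked in the same way.

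Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. One estimator is produced as follows.

**(S1)** Draw $\xi^1,\dots,\xi^n$ with replacement from the $X_i$. Visit them in random order and keep the first $N$ distinct values as the initial grid (if there are too few, complete it at random from the other $X_i$). For $t=1,\dots,n$, replace the grid point $z$ nearest to $\xi^t$ by $z+\delta_t(\xi^t-z)$, where the gains $\delta_t\in(0,1)$ are deterministic. This is the competitive learning vector quantization (CLVQ) algorithm.

**(S2)** On each Voronoi cell $C$ of the final grid, and for each direction, minimize $\sum_{X_i\in C}\rho_\alpha(u'Y_i-\theta'Z_i)$ over $|\theta|\le\log n$.

Repeating this $B+\tilde B$ times, independently given the data, yields piecewise constant functions $\hat q^{(b)}$. The final estimator is $\bar q=B^{-1}\sum_{b\le B}\hat q^{(b)}$. For a weight function $w$ on the support $S$ of $X$, write $\langle g_1,g_2\rangle=\int_Sg_1'g_2\,w$, with norm $\|\cdot\|$. The true error and the criterion of CPS16 are
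$$\mathrm{ISE}(N)=\|\bar q-q\|^2,\qquad \widehat{\mathrm{ISE}}(N)=\frac1{\tilde B}\sum_{b=1}^{\tilde B}\|\bar q-\hat q^{(B+b)}\|^2 .$$
Their minimizers over a candidate set $\mathcal N_n$ are the oracle $N^*$ and the selected value $\hat N$.

We depart from CPS16 in two respects. Their average over a fine mesh of $x$-values is replaced by an integral, and the bound $\log n$ is added to control nearly empty cells.

### 2.2 Assumptions

Fix $s\in(0,1]$. Functions on $S$ are extended to $\mathbb R^d$ by composition with the projection onto $S$.

**Assumption (A)** (i) $S$ is compact and convex with nonempty interior, and $X$ has a positive Lipschitz density $f$ on $S$; (ii) $w$ is nonnegative and Lipschitz; (iii) $Y$ has a positive conditional density $g(y|x)$ that is Lipschitz in $y$, and for all $p>0$ and $s'\in(0,s)$ there is $c$ such that
$$g(y|x)+|\nabla_yg(y|x)|+\frac{|g(y|x)-g(y|x')|}{|x-x'|^{s'}}\le c(1+|y|)^{-p}.$$

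**Assumption (B)** With $e$ uniform on the unit sphere of $\mathbb R^d$, the measures
$$\Lambda_t(dx)=t^{-2s}\,\mathrm E|q(x+te)-q(x)|^2\,dx$$
on $S$ converge weakly, as $t\downarrow0$, to a finite measure $\Lambda$ with $\int w\,d\Lambda>0$.

**Assumption (C)** (i) For some $\nu>0$ and with $T_n=\sum_{t\le n}\delta_t$, the set $\mathcal N_n$ consists of the integers between $N_-=\lceil n^\nu(1+T_n)\rceil$ and $N_+=n^{1-\nu}$; (ii) $N_-=o(n^{d/(d+2s)})$ and $n^{d/(d+2s)}=o(N_+)$; (iii) $1\le B,\tilde B\le n$, and $B$ is fixed or tends to infinity.

Assumption (B) says that $q$ has roughness $s$. By Rademacher's theorem, it holds with $s=1$ and $\Lambda(dx)=d^{-1}|Dq(x)|^2dx$ for every Lipschitz $q$ with $\int w|Dq|^2>0$. This includes the simulation settings of CPS16. It also holds almost surely if $Y=W(X)u_1+\varepsilon$, where $W$ is a path of a fractional Brownian field of index $s<1$ and $\varepsilon$ is independent of $X$ (see Appendix B).

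If $\delta_t=O(1/t)$, a single $\nu$ satisfies (C)(ii) for all $s$ with $\nu<d/(d+2s)<1-\nu$. If $d>2s$, hence whenever $d\ge3$, a small $\nu$ accommodates every square-summable gain sequence, since then $T_n=O(\sqrt n)$. This covers all the gains allowed in CPS16. For $d\le2s$, gains $O(t^{-\beta})$ with $\beta>2s/(d+2s)$ are covered.

### 2.3 Two universal constants

Let $C_0$ be the cell containing the origin in the Voronoi tessellation of a unit-rate Poisson process on $\mathbb R^d$, and let $|C_0|$ be its volume. A uniform point of $C_0$ has density $\varphi(t)=\mathrm E[\mathbb I_{[t\in C_0]}/|C_0|]$. For independent $U,U'$ with this density, set
$$\mu_1=\mathrm E|U|^{2s},\qquad\mu_2=\mathrm E|U-U'|^{2s},\qquad\chi=2-\frac{\mu_2}{\mu_1},\qquad\kappa=\int\varphi^2 .$$
As the proofs will show, $\chi$ is the correlation between the approximation errors of two grids, and $\kappa$ is the correlation between their stochastic errors.

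**Proposition 2.1.** *(i) $0<\kappa\le(4/3^{3/2})^d<1$. (ii) $\chi$ is continuous in $s$, lies in $(0,1)$ for $s<1$, vanishes at $s=1$ and tends to one as $s\to0$. (iii) If $d=1$, then $\varphi(t)=e^{-2|t|}$, $\kappa=1/2$ and $\chi=1-s$.*

## 3 Asymptotic behaviour of the selection rule

### 3.1 What the criterion estimates

Let $H_x$ be the Hessian of $G_x$ at its minimizer. Let $\eta$ be obtained by stacking, as above, the influence functions
$$H_X^{-1}Z\big(\alpha-\mathbb I_{[u'Y<q_{\alpha u,X}'Z]}\big).$$
Put $\sigma^2(x)=\mathrm E[|\eta|^2\mid X=x]$ and
$$A=\frac{\mu_1}2\int_Swf^{-2s/d}\,d\Lambda,\qquad V=\int_Sw\sigma^2,\qquad R_N=N^{-2s/d}+\frac Nn .$$
The following expansions are proved in Appendix A.

**Theorem 3.1.** *Let Assumptions (A)–(C) hold. Then, uniformly in $N\in\mathcal N_n$,*
$$\widehat{\mathrm{ISE}}(N)=\Big(1+\frac1B\Big)\Big\{(1-\chi)AN^{-2s/d}+(1-\kappa)V\frac Nn\Big\}+o_P(R_N),$$
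$$\mathrm{ISE}(N)=\Big(\chi+\frac{1-\chi}B\Big)AN^{-2s/d}+\Big(\kappa+\frac{1-\kappa}B\Big)V\frac Nn+o_P(R_N).$$

The criterion therefore does contain a squared bias term, because different grids make different approximation errors. This is consistent with the U-shaped curves reported in CPS16. Both expansions involve the same unknown functionals $A$ and $V$. When $d=1$ and $s=1/2$ the expansions coincide, so that $\widehat{\mathrm{ISE}}(N)/\mathrm{ISE}(N)\to1$ uniformly in probability.

### 3.2 Comparison with the oracle

Define
$$\tau=\frac{1+B\kappa/(1-\kappa)}{1+B\chi/(1-\chi)} . \tag{3.1}$$
In limit statements with $B\to\infty$, expressions involving $B$ stand for their limits.

**Theorem 3.2.** *Let Assumptions (A)–(C) hold. Then $n^{2s/(d+2s)}\mathrm{ISE}(\hat N)$ converges in probability to a positive constant. Moreover:*

*(i) if $B$ is fixed or $s<1$, then, in probability,*
$$\frac{\hat N}{N^*}\to\tau^{d/(d+2s)},\qquad\frac{\mathrm{ISE}(\hat N)}{\mathrm{ISE}(N^*)}\to\frac{d+2s\tau}{(d+2s)\,\tau^{2s/(d+2s)}},$$
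*and the last limit equals one if and only if $\chi=\kappa$;*

*(ii) if $s=1$ and $B\to\infty$, then $\mathrm{ISE}(\hat N)/\mathrm{ISE}(N^*)\to\infty$ in probability.*

The rule thus attains the usual rate for roughness $s$ without knowing $s$. Its efficiency depends only on $(d,s,B)$. The design, the error distribution, the response dimension, the order and the directions play no role.

By Proposition 2.1, each dimension has at least one roughness at which the rule is fully efficient for all $B$. For $d=1$,
$$\tau=\frac{s(B+1)}{s+(1-s)B},$$
so this roughness is exactly $1/2$. Table 1 evaluates the limit in Theorem 3.2. For smooth curves and $B=100$, as in CPS16, $\hat N$ is asymptotically $101^{1/3}\approx4.66$ times too large.

| | $B=1$ | $B=50$ | $B=100$ | $B\to\infty$ |
|---|---|---|---|---|
| $s=1/4$ | 1.05 | 1.12 | 1.12 | 1.12 |
| $s=1/2$ | 1 | 1 | 1 | 1 |
| $s=3/4$ | 1.02 | 1.13 | 1.13 | 1.14 |
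| $s=1$ | 1.05 | 2.50 | 3.12 | $\infty$ |

*Table 1: Limit of $\mathrm{ISE}(\hat N)/\mathrm{ISE}(N^*)$ for $d=1$.*

Since the discrepancy is universal, it can be removed without estimating any density, derivative or Hessian. Let $\hat s$ be the point of $[1/n,1]$ nearest to
$$\frac d2\log_2\frac{\widehat{\mathrm{ISE}}(N_-)}{\widehat{\mathrm{ISE}}(2N_-)} .$$
Let $\hat\tau$ be (3.1) evaluated at $\hat s$, and let $\check N$ be the element of $\mathcal N_n$ nearest to $\hat N\hat\tau^{-d/(d+2\hat s)}$.

**Corollary 3.1.** *In the setting of Theorem 3.2(i), $\hat s\to s$ and $\mathrm{ISE}(\check N)/\mathrm{ISE}(N^*)\to1$ in probability.*

### 3.3 Comparison with all estimators

The Laplace kernel of Proposition 2.1(iii) is the equivalent kernel of the first-order smoothing spline, which is the best linear smoother of a Brownian path (see Kimeldorf and Wahba, 1970). Brownian paths also have the roughness at which the rule is efficient. Together, these facts suggest the following result.

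**Theorem 3.3.** *Let $d=m=K=1$, $u=1$, $\alpha=1/2$ and $w=1$. Let $Y_i=aW(X_i)+\sigma\varepsilon_i$ with $a,\sigma>0$, where the $X_i$ are uniform on $[0,1]$, the $\varepsilon_i$ have density $e^{-|z|}/2$, $W$ is a standard Brownian motion, and all are independent. If Assumption (C) holds with $s=1/2$, then*
$$\sqrt n\,\mathrm{ISE}(\hat N)\to\Big(1+\frac1B\Big)\frac{a\sigma}2\quad\text{in probability.}$$
*Conversely, if $c<a\sigma/2$, no estimator $\tilde q$ satisfies $P[\sqrt n\|\tilde q-aW\|^2\le c]\to1$, even if it uses $a$ and $\sigma$.*

With $B=100$, the automatic procedure is thus asymptotically within one percent of the best possible error in this model.

## 4 Small grids

Theorem 3.1 relies on the grids being genuinely different. For small $N$, all CLVQ runs may approach the same grid. Clustering stability is known to reflect uniqueness of the optimizer rather than quality of fit (Ben-David et al., 2006), with residual instability of order $n^{-1/2}$ (Shamir and Tishby, 2010). Here that order competes with $n^{-2s/(d+2s)}$, and it is the smaller one precisely when $d>2s$.

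**Theorem 4.1.** *Let Assumptions (A)–(C) hold with $d>2s$, $X$ uniform on $[-\frac12,\frac12]^d$, $w=1$ and $B,\tilde B$ fixed. Let $\delta_t=c_0/(t+t_0)$, where $c_0>4$ and $t_0$ is large enough in terms of $c_0$ and $d$. If $\hat N$ minimizes the criterion over $\{2\}\cup\mathcal N_n$, then $\liminf_nP[\hat N=2]>0$, and $\mathrm{ISE}(\hat N)$ does not tend to zero in probability.*

## 5 Summary

The disagreement between bootstrap grids measures fixed fractions of the squared bias and of the variance. Minimizing it gives the right rate, with an exactly computable loss of efficiency. This loss is absent for Brownian roughness on the line and can be corrected whenever it is finite. In general, the smallest candidate value of $N$ cannot be left unrestricted.

These results concern a fixed model and are not uniform over Hölder balls. Moreover, under Assumption (C), most grid points move by a vanishing fraction of a cell diameter (Lemma A.1). We do not treat growing grids with $T_n$ of order $N$ or larger, for which we expect other constants.

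## A Proof of Theorem 3.1

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$, uniformly in $N\in\mathcal N_n$ and in the grid indices. As is customary in random matrix theory, we write $a\prec a'$, or $a=O_\prec(a')$, if $|a|\le n^\iota a'$ w.o.p. for every $\iota>0$. Polynomially many such statements hold simultaneously. Balls are denoted by $\mathcal B(x,t)$, the empirical measure of the $X_i$ by $P_n$, and $n_C=nP_n(C)$. Set
$$h=N^{-1/d},\quad\ell=\log n,\quad r=\ell^2h,\quad\zeta=(N/n)^{1/(d+2)},\quad\lambda=n^{-\nu s/(4d+8)}.$$
Assumption (C) gives
$$\max(1/N,\;T_n/N,\;N/n)\le\lambda^{12},\qquad\max(h^s,\zeta^s)\le\lambda^4. \tag{A.1}$$

We first record some consequences of Assumption (A). By convexity, $|S\cap\mathcal B(x,t)|\ge ct^d$ for $x\in S$ and $t\le\operatorname{diam}S$. Differentiating $\nabla G_x(\theta)=\mathrm E[Z(\mathbb I_{[u'Y<\theta'Z]}-\alpha)\mid X=x]$ gives
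$$\nabla^2G_x(\theta)=\int_{\mathbb R^{m-1}}zz'\,g\big((\theta'z)u+\Gamma_ut\,\big|\,x\big)\,dt,\qquad z=(1,t')'.$$
This matrix is positive definite and Lipschitz in $\theta$. Like the gradient, it is $s'$-Hölder in $x$ for every $s'<s$. The $G_x$ are uniformly coercive, and uniformly strongly convex on bounded sets. It follows that $q$ and $H_x^{-1}$ are $s'$-Hölder, and that $\sigma^2$ is continuous and positive. In particular, $q$ and $H_x^{-1}$ oscillate by $O_\prec(h^s)$ on sets of diameter $O_\prec(h)$. Finally, $\eta$ is conditionally centred with bounded conditional moments of every order, and
$$\mathrm E\big[|Z|^p\,\mathbb I_{[|u'Y-\theta'Z|\le t|Z|]}\mid X=x\big]\le c_pt. \tag{A.2}$$

A partition of $S$ into cells $C_i$ is encoded by the kernel $k(x,y)=\sum_i\mathbb I_{[x,y\in C_i]}/|C_i|$. The first lemma compares CLVQ grids with independent samples.

**Lemma A.1.** *Any two distinct runs of (S1) can be coupled with two independent samples of size $N$ from $f$ so that the following holds for each run. Write $C_i,k$ for the final cells and their kernel, and $C_i^0,k^0$ for those of the sample $z_1,\dots,z_N$. Then:*

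*(i) w.o.p., every point of $S$ is within $r$ of the sample and within $2r$ of the final grid;*

*(ii) $\#\{i:\min(|C_i|,|C_i^0|)<\lambda/N\}\prec\lambda N$;*

*(iii) $\iint(k-k^0)^2\prec\lambda N$.*

*Proof.* The initial grids are indexed by two uniform $N$-subsets of $\{1,\dots,n\}$, independent of each other and of the data. They share $O_\prec(N^2/n+1)=O_\prec(\lambda^{12}N)$ indices. Replacing the shared points in the second grid by fresh draws from $f$ gives the two samples. Grid points remain distinct and in $S$, so all cells have positive volume.

(i) Chernoff's bound on an $r/2$-net shows that, w.o.p. and for all $x\in S$:

- $\mathcal B(x,r)$ contains at least $c\ell^2$ points of the initial grid, and of the sample;
- $\mathcal B(x,3r)$ contains $O(\ell^{2d})$ points of the sample;
- $P_n(\mathcal B(x,5r))=O(r^d)$.

Given data with the last property, $\sum_t\delta_t\mathbb I_{[\xi^t\in\mathcal B(x,5r)]}$ has exponential moment $\exp(O(T_nr^d))=O(1)$. Using the net again, w.o.p.,
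$$\sup_{x\in S}\sum_t\delta_t\mathbb I_{[\xi^t\in\mathcal B(x,4r)]}\le\ell^{3/2}.$$

Suppose that every point of $S$ is within $2r$ of the grid at all times before $t$. Then step $j\le t$ moves a point by at most $2r\delta_j$, and if that point was in $\mathcal B(x,2r)$, we have $\xi^j\in\mathcal B(x,4r)$. A point starting in $\mathcal B(x,r)$ must travel at least $r$ through such steps to leave $\mathcal B(x,2r)$. At most $2\ell^{3/2}<c\ell^2$ points can do so. Hence one remains at time $t$, and (i) follows by induction.

(ii) For $t\le1$, the number of $z_i$ within $th$ of an earlier $z_j$ is dominated by a binomial variable with mean $O(Nt^d)$. As balls of radius $h$ contain $O_\prec(1)$ points,
$$\#\{i:\min_{j\ne i}|z_i-z_j|\le th\}\prec Nt^d+1. \tag{A.3}$$
Call $i$ *bad* if its point was replaced in the coupling, or was displaced by more than $\lambda^6h$ by the algorithm, or if $z_i$ is within $\lambda^3h$ of another $z_j$. The total displacement is at most $2rT_n$. By (A.1) and (A.3), there are $O_\prec(\lambda^3N)$ bad indices. By (i), their cells have total volume $O_\prec(\lambda^3)$ in either partition.

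If $x\in C_i\cap C_j^0$ with $i\ne j$ both good, then $0\le|x-z_i|-|x-z_j|\le2\lambda^6h$. Therefore
$$0\le|x-z_i|^2-|x-z_j|^2\le6\lambda^6hr .$$
The middle expression is affine in $x$, with gradient of norm at least $2\lambda^3h$. So $x$ lies in a slab of width $3\lambda^3r$ within $\mathcal B(z_j,r)$. Only pairs with $|z_i-z_j|\le3r$ occur, and there are $O_\prec(N)$ of them. We conclude that
$$\sum_i|C_i\triangle C_i^0|\prec\lambda^3. \tag{A.4}$$
If $|C_i^0|<2\lambda/N$, then $z_i$ has a neighbour within $O(\lambda^{1/d}h)$. By (A.3), this concerns $O_\prec(\lambda N)$ indices. By (A.4), only $O_\prec(\lambda^2N)$ further indices have $|C_i|<\lambda/N$.

(iii) Both kernels have squared $L^2$-norm $N$. Hence
$$\iint(k-k^0)^2\le2\sum_i\Big(1-\frac{|C_i\cap C_i^0|^2}{|C_i||C_i^0|}\Big)\le2\sum_i\min\Big(1,\frac{|C_i\triangle C_i^0|}{|C_i^0|}\Big),$$
which is $O_\prec(\lambda N)$ by (ii) and (A.4). ∎

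With $k_b$ the kernel of the $b$th grid, define
$$\beta_b(x)=\int k_b(x,y)\{q(y)-q(x)\}\,dy,\qquad\omega_{bb'}(x)=\int k_b(x,y)k_{b'}(x,y)\,dy .$$
If $x$ lies in the cells $C$ and $C'$ of the two grids, then $\omega_{bb'}(x)=|C\cap C'|/(|C||C'|)$. The integral of $\omega_{bb'}$ over any cell is thus at most one. Let $(\chi_{bb'},\kappa_{bb'})$ equal $(1,1)$ if $b=b'$, and $(\chi,\kappa)$ otherwise. The next proof uses local Poisson approximation, in the spirit of Penrose and Yukich (2003).

**Lemma A.2.** *For any continuous $v:S\to\mathbb R$, w.o.p.,*
$$\langle\beta_b,\beta_{b'}\rangle=\{\chi_{bb'}A+o(1)\}h^{2s},\qquad\int_Sv\,\omega_{bb'}=\Big\{\kappa_{bb'}\int_Svf+o(1)\Big\}N,$$
*where the $o(1)$ terms are bounded by a deterministic null sequence not depending on $N,b,b'$.*

*Proof. Reduction.* We have $\beta_b\prec h^s$. By Lemma A.1 and the Cauchy–Schwarz inequality, replacing $k$ by $k^0$ changes $\beta_b$ by $O_\prec(\lambda^{1/2}h^s)$ in norm, and $\int v\omega_{bb'}$ by $O_\prec(\lambda^{1/2}N)$. Replacing $\omega_{bb'}$ by $\min(\omega_{bb'},N/\lambda)$ costs a further $O_\prec(\lambda N)$.

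Next, intersect each $C_i^0$ with $\mathcal B(z_i,r)$, and set the integrands to zero at uncovered points. W.o.p., this changes nothing. The integrands at $x$ now depend only on the sample points in $\mathcal B(x,3r)$, and they are deterministically $O_\prec(h^{2s})$ and $O(N/\lambda)$. Changing one sample point affects a set of volume $O(r^d)$. By McDiarmid's inequality, the integrals differ from their means by $O_\prec(N^{-1/2}h^{2s})$ and $O_\prec(N^{1/2}/\lambda)$. It remains to compute these means.

*Poisson approximation.* The points within $3r$ of the boundary of $S$ have volume $O_\prec(h)$. For any other $x$, the restriction of a sample to $\mathcal B(x,3r)$ is within total variation distance $O(r^d+Nr^{d+1})=O_\prec(h)$ of a Poisson process of rate $Nf(x)$. The resulting errors, $O_\prec(h^{1+2s})$ and $O_\prec(hN/\lambda)$, are negligible.

For the Poisson process, the cell of $x$ is distributed as $x+h_xC_0$, with $h_x=hf(x)^{-1/d}$. Since $\operatorname{diam}C_0$ has exponential tails, the truncation at radius $r$ can be removed. The claim about $\omega_{bb'}$ then follows by monotone convergence, because $\mathrm E[1/|C_0|]=1$ and, for an independent copy $C_0'$,
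$$\mathrm E\frac{|C_0\cap C_0'|}{|C_0||C_0'|}=\int\varphi^2 .$$

*The bias term.* Put $\Delta_x(t)=q(x+h_xt)-q(x)$. We must evaluate $\int_Sw(x)\,\mathrm E[\Delta_x(U)'\Delta_x(U')]\,dx$. Here $U,U'$ are conditionally independent uniform points of the same copy of $C_0$ if $b=b'$, and of independent copies otherwise. In the first case, $U-U'$ also has density $\varphi$; see (B.1) below. Now
$$2\Delta_x(U)'\Delta_x(U')=|\Delta_x(U)|^2+|\Delta_x(U')|^2-|q(x+h_xU)-q(x+h_xU')|^2 .$$
We may assume $|U|,|U'|\le\ell^2$. In the last term, substitute $y=x+h_xU'$. This bijection moves points by $O_\prec(h)$, has Jacobian $1+O_\prec(h)$, and satisfies $h_y-h_x\prec h^2$. So the last term may be replaced by $|\Delta_x(U-U')|^2$, at an integrated cost $O_\prec(h^{3s})$.

Let $\Xi$ be any of $U$, $U'$ and $U-U'$. It is isotropic, with a continuous and exponentially decaying density (see Appendix B). If $p_x$ is the density of $f(x)^{-1/d}|\Xi|$, then
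$$h^{-2s}\int_Sw\,\mathrm E|\Delta_x(\Xi)|^2dx=\int_0^\infty t^{2s}\int_Sw(x)p_x(t)\,\Lambda_{ht}(dx)\,dt .$$
The masses of the $\Lambda_t$ are bounded over $t>0$. By Assumption (B) and dominated convergence, the right-hand side tends to $\mathrm E|\Xi|^{2s}\int wf^{-2s/d}d\Lambda$. Combining the three terms gives the factor $\mu_1/2$ if $b=b'$, and $\mu_1-\mu_2/2=\chi\mu_1/2$ otherwise. ∎

The cells depend on the $X_i$, so we need bounds that hold for all small convex sets at once.

**Lemma A.3.** *Simultaneously for all convex $C\subset S$ of diameter at most $4r$ and all $x\in C$,*
$$(P_n-P_X)(C)\prec\frac{\lambda^4}N,\qquad\int_C\{q-q(x)\}\,d(P_n-P_X)\prec\frac{\lambda^4h^s}N,\qquad n|C|\prec1+n_C .$$

*Proof.* Tile $\mathbb R^d$ by cubes $Q$ of side $\zeta h$. As $n\zeta^d/N=\zeta^{-2}$, Bernstein's inequality gives $(P_n-P_X)(Q)\prec\zeta^{d+1}/N$ for all of them. The set $C$ contains $O_\prec(\zeta^{-d})$ cubes, and its boundary meets $O_\prec(\zeta^{1-d})$ cubes. On each cube, $q$ oscillates by $O_\prec(\zeta^sh^s)$. Summing gives the bounds $\zeta/N$ and $\zeta^sh^s/N$, and (A.1) yields the first two claims.

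By John's theorem, $C$ contains an open ellipsoid $E$ with $|E|\ge d^{-d}|C|$. Ellipsoids form a Vapnik–Chervonenkis (VC) class. The relative deviation inequality for such classes gives $P_X(E)\le2P_n(E)+\ell^2/n$ for all $E$, w.o.p. This proves the last claim. ∎

The last lemma is a Bahadur representation, obtained by the convexity argument of Hjort and Pollard (1993).

**Lemma A.4.** *For each cell $C$ with $n_C\ge1$, put $e_C=h^s+n_C^{-1/2}$. The estimate $\hat q_C$ on that cell satisfies*
$$\hat q_C-\frac1{n_C}\sum_{X_i\in C}\{q(X_i)+\eta_i\}\prec e_C^{5/4}.$$

*Proof.* It suffices to treat one direction. Condition on the $X_i$ and the grids, with $\operatorname{diam}C\le4r$. The $Y_i$ remain independent with densities $g(\cdot|X_i)$. Fix $\iota>0$ and put $t=n^\iota e_C$. The left-hand side is always $O_\prec(1)$. If $t>n^{-8\iota}$, it is therefore at most $n^{13\iota}e_C^{5/4}$ w.o.p. So assume $t\le n^{-8\iota}$.

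Write $q_i=q(X_i)$, $L_i(\theta)=\rho_\alpha(u'Y_i-\theta'Z_i)$ and $\psi_i=Z_i(\alpha-\mathbb I_{[u'Y_i<q_i'Z_i]})$. In this proof, bars denote averages over the cell. Let $H=H_x$ for some $x\in C$, and let $\theta_0=\bar q+H^{-1}\bar\psi$. By Rosenthal's inequality, $\theta_0-q_i\prec e_C$ and $H^{-1}\bar\psi-\bar\eta\prec h^sn_C^{-1/2}\le e_C^2$.

The remainder $J_i(\theta)=L_i(\theta)-L_i(q_i)+\psi_i'(\theta-q_i)$ satisfies
$$0\le J_i(\theta)\le|Z_i||\theta-q_i|\;\mathbb I_{[|u'Y_i-q_i'Z_i|\le|Z_i||\theta-q_i|]} .$$
For $|\theta-\bar q|\le2t$, (A.2) gives $\mathrm EJ_i^p=O(t^{p+1})$, and Taylor's formula gives
$$\mathrm EJ_i=\tfrac12(\theta-q_i)'H(\theta-q_i)+O(t^3).$$
Since $n_Ct^2\ge1$, Rosenthal's inequality yields $\bar J-\mathrm E\bar J\prec t^{3/2}n_C^{-1/2}\le t^{5/2}$. A net of mesh $n^{-3}$ makes this uniform in $\theta$, because $J_i$ is $2|Z_i|$-Lipschitz. Hence, w.o.p. and uniformly over $|\theta-\theta_0|\le t$,
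$$\bar L(\theta)-\bar L(\theta_0)=\tfrac12(\theta-\theta_0)'H(\theta-\theta_0)+O(n^\iota t^{5/2}).$$
This is positive on the sphere of radius $n^\iota t^{5/4}\le t$ around $\theta_0$. By convexity, all minimizers lie inside that sphere, where the constraint $|\theta|\le\log n$ is inactive. As $\iota$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 3.1.** Call a cell *large* if its volume is at least $\lambda/N$, and *small* otherwise. Let $M_b\eta$ be the function equal to the average of the $\eta_i$ on each large cell of grid $b$, and to zero elsewhere. Write
$$\hat q^{(b)}-q=\beta_b+M_b\eta+D_b .$$

On a large cell, Lemma A.3 gives $n_C=nP_X(C)\{1+O_\prec(\lambda^3)\}$, so that $e_C\prec\lambda^4$. It also shows that the empirical and Lebesgue averages of $q$ differ by $O_\prec(\lambda^3h^s)$. By Lemma A.4, $D_b\prec\lambda e_C$ there. On a small cell, empty or not, $|D_b|^2\prec h^{2s}+(1+n_C)^{-1}$. There are $O_\prec(\lambda N)$ small cells, and every cell satisfies $|C|/(1+n_C)\prec1/n$. Therefore
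$$\|D_b\|^2\prec\lambda R_N .$$

Condition on the $X_i$ and the grids. On each coordinate, $M_b$ is a linear map from $\mathbb R^n$ to $L^2(w)$, of rank at most $N$ and norm $O(n^{-1/2})$. Rosenthal's inequality gives
$$\langle\beta_b,M_{b'}\eta\rangle\prec h^sn^{-1/2}\le N^{-1/2}R_N .$$
The matrix $M_b^*M_{b'}$ has Frobenius norm $O(N^{1/2}/n)$. By Whittle (1960), a quadratic form in independent centred variables with bounded moments of order $2p$ deviates from its mean, in $L^p$, by at most a constant times the Frobenius norm of its matrix. Thus $\langle M_b\eta,M_{b'}\eta\rangle$ is within $O_\prec(N^{1/2}/n)$ of
$$\sum_{C,C'\text{ large}}\frac{\int_{C\cap C'}w}{n_Cn_{C'}}\sum_{X_i\in C\cap C'}\sigma^2(X_i). \tag{A.5}$$

For $x\in C\cap C'$, Lemma A.3 and uniform continuity give $n_C=nf(x)|C|\{1+o(1)\}$, the same for $C'$, and
$$\sum_{X_i\in C\cap C'}\sigma^2(X_i)=n\{\sigma^2(x)f(x)+o(1)\}|C\cap C'|+O_\prec(\lambda^4n/N).$$
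The last error contributes $O_\prec(\lambda^2N/n)$ to (A.5). The integral of $\omega_{bb'}$ is at most $N$ over $S$, and is $O_\prec(\lambda N)$ over the small cells. So (A.5) equals
$$\frac1n\int_S\frac{w\sigma^2}f\,\omega_{bb'}+o(N/n).$$

Applying Lemma A.2 and the Cauchy–Schwarz inequality, we obtain, w.o.p. and simultaneously for all $N,b,b'$,
$$\langle\hat q^{(b)}-q,\hat q^{(b')}-q\rangle=\chi_{bb'}Ah^{2s}+\kappa_{bb'}V\frac Nn+o(R_N).$$
Denote the main term by $I_1$ when $b=b'$, and by $I_2$ otherwise. Expanding the squares gives
$$\mathrm{ISE}(N)=I_2+\frac{I_1-I_2}B+o(R_N),\qquad\widehat{\mathrm{ISE}}(N)=\Big(1+\frac1B\Big)(I_1-I_2)+o(R_N),$$
which is the theorem. ∎

## B Proofs of the other results of Sections 2 and 3

**Proof of Proposition 2.1.** Let $C$ be the typical Poisson–Voronoi cell. It has $\mathrm E|C|=1$, and its diameter has exponential tails. The cell $C_0$ is distributed as a volume-weighted copy of $C$, translated so that a uniform point of it lies at the origin (Schneider and Weil, 2008, Section 10.4). Hence a uniform point of $C_0$, and the difference of two uniform points of $C_0$, both have density
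$$\varphi(t)=\mathrm E\big[|C\cap(C+t)|/|C|\big]. \tag{B.1}$$
This function is isotropic, continuous and exponentially decaying. Its Fourier transform $\hat\varphi=\mathrm E[|\hat{\mathbb I}_C|^2/|C|]$ takes values in $[0,1]$.

(i) The sharp Young inequality (Beckner, 1975) states that $\|g_1*g_2\|_{L^2}\le(2/3^{3/4})^d\|g_1\|_{L^{4/3}}\|g_2\|_{L^{4/3}}$. Applied to $\mathbb I_C$ and $\mathbb I_{-C}$, it gives
$$\kappa^{1/2}\le(2/3^{3/4})^d\,\mathrm E|C|^{1/2}\le(2/3^{3/4})^d .$$

(ii) For $s<1$, the identity $|x|^{2s}=c\int(1-\cos t'x)|t|^{-d-2s}dt$ yields
$$\chi=\frac{\int(1-\hat\varphi)^2|t|^{-d-2s}dt}{\int(1-\hat\varphi)|t|^{-d-2s}dt}\in(0,1).$$
For $s=1$, we have $\mu_2=2\mu_1$. Both moments are continuous in $s$ and tend to one as $s\to0$.

(iii) The length of $C$ is the mean of two independent standard exponential variables, so it has density $4le^{-2l}$. Thus
$$\varphi(t)=\int_{|t|}^\infty4(l-|t|)e^{-2l}dl=e^{-2|t|},\qquad(\varphi*\varphi)(t)=(|t|+\tfrac12)e^{-2|t|}.$$
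Integration gives $\kappa=1/2$ and $\mu_2=(1+s)\mu_1$. ∎

**Assumption (B) for fractional Brownian paths.** In the model of Section 2.2, $q(x)=q_0+W(x)v$ with $v\ne0$. For continuous $\phi$, average $t^{-2s}\int_S\phi(x)\{W(x+te)-W(x)\}^2dx$ over $e$. The result has mean $\int_S\phi$. Its variance is $O(t^{d/2}+t^{2-2s})$, because increments more than $\sqrt t$ apart have correlation $O(t^{1-s})$. It therefore converges almost surely along $t_j=j^{-p}$ for large $p$.

For $t_{j+1}\le t\le t_j$, Hölder continuity gives
$$t^{-s}|W(x+te)-W(x+t_je)|=O(j^{ps-(p+1)s'}),$$
which tends to zero for $s'$ close to $s$. The boundary strip contributes $O(t^{1+2s'-2s})$. Taking a countable dense set of functions $\phi$ gives $\Lambda(dx)=|v|^2dx$ almost surely.

**Proof of Theorem 3.2 and Corollary 3.1.** Put $p=2s/d$. For $a,v>0$, the function $F(N)=aN^{-p}+vN/n$ is minimal at $N_0=(pan/v)^{1/(1+p)}$, and
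$$\frac{F(yN_0)}{F(N_0)}=\frac{y^{-p}+py}{1+p}. \tag{B.2}$$
This ratio stays away from one outside any neighbourhood of $y=1$. By (C)(ii), any minimizer over $\mathcal N_n$ of a function that is uniformly $F(N)\{1+o_P(1)\}$ is therefore $N_0\{1+o_P(1)\}$.

By Theorem 3.1 and Proposition 2.1, this always applies to the criterion. Inserting $\hat N$ into the second expansion gives the first assertion of the theorem.

In case (i), it also applies to $\mathrm{ISE}$. The quotient of the two values of $a/v$ is $\tau$, and (B.2) with $y=\tau^{1/(1+p)}$ gives the result. Clearly, $\tau=1$ if and only if $\chi=\kappa$.

In case (ii), $\mathrm{ISE}(N)=\kappa VN/n+o_P(R_N)$. Thus $\mathrm{ISE}(\lfloor y\hat N\rfloor)/\mathrm{ISE}(\hat N)\to y$ for every $y>0$, which proves the claim.

Finally, the term in $N^{-p}$ dominates the criterion at $N_-$ and $2N_-$, so $\hat s\to s$. Continuity of $\chi$ gives $\check N/N^*\to1$, and the corollary follows. ∎

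**Proof of Theorem 3.3.** For almost every path $W$, Assumptions (A) and (B) hold with $q=aW$, $s=1/2$ and $\Lambda(dx)=a^2dx$. Here $\mu_1=\chi=\kappa=1/2$, $A=a^2/4$ and $V=\sigma^2$. Both expansions in Theorem 3.1 have main term
$$\frac12\Big(1+\frac1B\Big)\Big(\frac{a^2}{4N}+\frac{\sigma^2N}n\Big),$$
whose minimum is $(1+1/B)a\sigma/(2\sqrt n)$. This proves the first claim.

For the converse, expand $q=\sum_j\theta_j\phi_j$ with $\phi_j(x)=\sqrt2\sin\{(j-\frac12)\pi x\}$. The $\theta_j$ are independent centred normal variables with variances $a^2/\{\pi(j-\frac12)\}^2$. Given the other coefficients, the Fisher information for $\theta_j$ is $n/\sigma^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the data and prior informations. Every estimator therefore satisfies
$$\mathrm E\|\tilde q-q\|^2\ge\sum_{j\ge1}\frac1{n/\sigma^2+\pi^2(j-\frac12)^2/a^2}=\frac{a\sigma}{2\sqrt n}\tanh\frac{a\sqrt n}\sigma . \tag{B.3}$$

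To turn this into a statement in probability, let $q^\circ=\sum_{j\le\sqrt n}\{n^{-1}\sum_iY_i\phi_j(X_i)\}\phi_j$. By Minkowski's inequality, $Q_n=\sqrt n\|q^\circ-q\|^2$ is bounded in $L^2$. Suppose that $P[\sqrt n\|\tilde q-q\|^2\le c]\to1$. Fix $M>\sqrt c$, and replace $\tilde q$ by $q^\circ$ whenever $\|\tilde q-q^\circ\|>Mn^{-1/4}$.

The new estimator has rescaled loss at most $2M^2+2Q_n$. On the event $\sqrt n\|\tilde q-q\|^2\le c$, its rescaled loss is at most $c+Q_n\mathbb I_{[Q_n\ge(M-\sqrt c)^2]}$. Apply (B.3) to it, and let $n\to\infty$ and then $M\to\infty$. This gives $c\ge a\sigma/2$. ∎

## C Proof of Theorem 4.1

Let $\gamma^*=(\gamma_+^*,\gamma_-^*)$ consist of the centres of the half-cubes $S_\pm=\{x\in S:\pm x_1\ge0\}$. For a two-point grid $\gamma=\gamma^*+v$ with cells $C_\pm$, let
$$\Psi(\gamma)_\pm=\int_{C_\pm}(\gamma_\pm-x)\,dP_X(x).$$
Define $\Psi_n$ in the same way from $P_n$. The VC maximal inequality gives $\epsilon_n=\sup_\gamma|\Psi_n-\Psi|=O_P(n^{-1/2})$.

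Let $y$ be the first coordinate of $v_++v_-$, and let $z$ collect the other coordinates of $v_+-v_-$. Up to $O(|v|^2)$, the boundary between the cells is $x_1=y/2-2z'(x_2,\dots,x_d)'$, and the centroid of $C_\pm$ is $\gamma_\pm^*+(y/4,\pm z/3)$. Hence, for some $r_0\in(0,1/4)$ and all $|v|\le r_0$,
$$v'\Psi(\gamma)=\tfrac12\big(|v|^2-y^2/4-|z|^2/3\big)+O(|v|^3)\ge|v|^2/7 .$$
If $|v_{t-1}|\le r_0$, a CLVQ step driven by a fresh draw from $P_n$ therefore satisfies
$$\mathrm E\big[|v_t|^2\mid\text{past}\big]\le(1-\delta_t/4)|v_{t-1}|^2+28\delta_t\epsilon_n^2+d\,\delta_t^2. \tag{C.1}$$

Choose $t_0$ so that $d\sum_t\delta_t^2\le r_0^2/4$. For suitable constants, the following holds with probability at least $1/2$ for large $n$: $\epsilon_n\le Mn^{-1/2}$, and both balls $\mathcal B(\gamma_\pm^*,r_0/3)$ have $P_n$-mass at least $c>0$. Condition on such data.

With probability bounded away from zero, the first two positions visited in (S1) exceed $n/2$ and provide an initial grid with $|v_0|\le r_0/2$. Given these positions and values, the other $\xi^t$ are independent draws from $P_n$. At the two exceptional steps, $\delta_t=O(1/n)$, so (C.1) holds with an extra term $O(1/n)$.

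Stop the process when $|v_t|$ first exceeds $r_0$. Summing (C.1) shows that this happens by time $n$ with probability at most $1/2+o(1)$. Iterating (C.1), and using $c_0>4$, gives
$$\mathrm E\big[|v_n|^2;\text{ not stopped}\big]=O\Big(\frac1n+\sum_{t\le n}\Big(\frac tn\Big)^{c_0/4}\Big(\frac1{tn}+\frac1{t^2}\Big)\Big)=O(1/n).$$
So, for some $M'$, a run ends with $|v_n|\le M'n^{-1/2}$ with conditional probability bounded away from zero. The $B+\tilde B$ runs are conditionally independent. The event $\Omega_n$ that all of them end in this way thus has $\liminf_nP[\Omega_n]>0$.

On $\Omega_n$, each cell differs from a half-cube by a set of volume $O(n^{-1/2})$. Products of half-space indicators with check losses, for $\theta$ in a compact set, form a Donsker class. Hence the objective in (S2), divided by $n$, is within $O_P(n^{-1/2})$ of $\int_{S_\pm}G_x(\theta)\,dx$, uniformly on compact sets. This limit is locally strongly convex, so the cell estimates are within $O_P(n^{-1/4})$ of its minimizer.

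Let $q^\dagger$ be the function equal to these minimizers on $S_\pm$. On $\Omega_n$, we have $\|\hat q^{(b)}-q^\dagger\|^2=O_P(n^{-1/2})$ for every $b$, and therefore $\widehat{\mathrm{ISE}}(2)=O_P(n^{-1/2})$. By Theorem 3.1, the minimum of the criterion over $\mathcal N_n$ has exact order $n^{-2s/(d+2s)}$, which is larger because $d>2s$. It follows that $P[\Omega_n,\hat N\ne2]\to0$. Finally, on $\Omega_n$,
$$\mathrm{ISE}(2)=\|q^\dagger-q\|^2+o_P(1),$$
and $\|q^\dagger-q\|>0$ because $q$ is continuous and nonconstant. ∎
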